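# Lattice trees and the density of states of almost diagonal random matrices at long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian orthogonal and unitary random matrices whose off-diagonal variances are translation invariant and summable, and ask how the Fourier transform of the limiting density of states (DOS) behaves at long times. Every term of its virial expansion has a Gaussian decay. We prove that, for almost every coupling, the sum decays no faster than exponentially, so the DOS is not an entire function. At weak coupling the decay rate is fixed by the growth constant of weighted lattice trees. The lower bound on the rate holds for all small couplings, and the matching upper bound holds outside a set of density zero. For the critical power-law banded matrices we count the trees exactly. The growth constant is $\pi^2/4$, and the leading terms of all virial orders sum to an elementary function. In the unitary case, at weak coupling, the strip of analyticity of this DOS is asymptotically at least $\sqrt2$ times as wide as in the Moshe–Neuberger–Shapiro model.

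---

Two ensembles are commonly used to describe spectra that lie between the Poisson and Wigner–Dyson laws. In the power-law banded random matrices (PLBRM) [2] the entries are independent, and the off-diagonal ones have variance

$$
\langle|H_{ij}|^2\rangle=\frac12\left[1+\left(\frac{N}{\pi b}\sin\frac{\pi|i-j|}{N}\right)^{2\alpha}\right]^{-1}.\tag{1}
$$

The case $\alpha=1$ is critical. The unitary model of Moshe, Neuberger and Shapiro (MNS) [3] has the same variances as the critical PLBRM, but its sites are random points of the circle. Its levels behave as free fermions at finite temperature.

For $b\ll1$, Yevtushenko and Kravtsov [1] expanded the Fourier transformed DOS in the number of interacting levels, $C=C_0+C_1+\dots$, and found the two-level term $C_1$. They showed that in the unitary case $C_1$ is asymptotically the same in the two models when $bt\gg1$. The weak-coupling correction was later rederived by superbosonization [4]. The three-level term has been computed for the level compressibility [5].

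The formulas of Ref. [1] raise a question. The Poissonian term is $e^{-t^2/2\beta}$, whereas $C_1$ carries the slower factor $e^{-t^2/4\beta}$. The correction therefore overtakes the main term already at $t\sim\sqrt{\log(1/b)}$, long before $bt\sim1$. What is the true long-time behaviour of $C(t)$? Equivalently, how far can the DOS be continued into the complex energy plane?

Strong-disorder expansions for the Anderson model prove that the DOS is analytic near the real axis [6, 7]. They give lower bounds on the domain of analyticity but do not show that it ends anywhere. To our knowledge, the singularities have been located only in models with an explicit DOS, such as MNS or the white-noise potential [8].

Here we answer the question at weak coupling for every summable variance profile, apart from an exceptional set of couplings of density zero. The answer involves lattice trees (branched polymers). A link between random hopping and branched polymers was proposed on the basis of replica field theory by Harris, Lubensky and McKane [9]. The link proved below holds at complex energies and makes no statement about localization. For the critical PLBRM the tree problem turns out to be exactly solvable.

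Let $H$ be a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix indexed by a ring of $N$ sites. Its entries $H_{i\ge j}$ are independent centred Gaussians, with uniformly distributed off-diagonal phases if $\beta=2$, and

$$
\langle H_{ii}^2\rangle=\frac1\beta,\qquad \langle|H_{ij}|^2\rangle=S(i-j),\qquad S(m)=\frac{s\,\mathcal F(m)}{1+as\,\mathcal F(m)} .\tag{2}
$$

The coupling is $s>0$. The constant $a\ge0$ and the even function $\mathcal F\ge0$ are fixed, and we assume throughout that

$$
0<R\equiv\sum_{m\ne0}\mathcal F(m)<\infty .
$$

On the ring, $\mathcal F$ may be replaced by even functions $\mathcal F_N\to\mathcal F$ with $0\le\mathcal F_N(m)\le{\rm const}\cdot\mathcal F(m)$ for $|m|\le N/2$. The general model of Ref. [1] has $a=0$ and $s=b^2$. The ensemble (1) with $\alpha>1/2$ has $a=2$, $s=b^{2\alpha}$ and $\mathcal F(m)=\frac12|m|^{-2\alpha}$.

We study

$$
C(t)=\lim_{N\to\infty}\frac1N\langle{\rm Tr}\,e^{\mathrm iHt}\rangle,\qquad
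\gamma(s)=-\limsup_{t\to\infty}\frac{\log|C(t)|}{t}\in[0,\infty].
$$

The function $C$ is the Fourier transform of the limiting DOS per site, $\rho$. At $s=0$ the DOS is $\rho_P(E)=\sqrt{\beta/2\pi}\,e^{-\beta E^2/2}$.

A *lattice tree* $T$ is a finite tree whose vertices are distinct integers. Its weight $\mathcal F(T)$ is the product of $\mathcal F(i-j)$ over its edges, and $S(T)$ is defined likewise. Let $\tau_n$ be the total weight of the trees with $n$ edges that contain $0$, and put

$$
\mathcal T(k)=\sum_{n\ge0}\tau_nk^n,\qquad \Lambda=\limsup_{n\to\infty}\tau_n^{1/n}.
$$

Straight paths and Cayley's formula show that $\max\mathcal F\le\Lambda\le eR$.

The role of the tree fugacity will be played by

$$
\kappa(y,s)=s\,\beta y\,\sqrt{2\pi\beta}\;e^{\beta y^2/2}.
$$

For $k>0$, let $y(k,s)$ be the positive solution of $\kappa=k$. It depends only on $k/s$. As $s\to0$ we have $\beta y^2\sim2\log(1/s)$. Since $\partial_y\log\kappa=\beta y+1/y$,

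$$
\beta\,y(k,s)\,\bigl[y(k',s)-y(k,s)\bigr]\to\log(k'/k),\tag{3}
$$

locally uniformly in $k,k'>0$.

We shall prove the following statements for the ensemble (2).

**(A)** *For every $s>0$, the rate $\gamma(s)$ is the half-width of the largest strip around the real axis in which $\rho$ is analytic. It is finite for all $s>0$ outside a set of zero logarithmic capacity, and hence for almost every $s$.*

**(B)** *One has $\liminf_{s\to0}\Lambda\,\kappa(\gamma(s),s)\ge1$. Moreover, there is a set $\mathcal E$ with $|\mathcal E\cap(0,r)|=o(r)$ as $r\to0$ such that*

$$
\Lambda\,s\,\beta\gamma\,\sqrt{2\pi\beta}\;e^{\beta\gamma^2/2}\to1\qquad(s\to0,\ s\notin\mathcal E).\tag{4}
$$

**(C)** *Fix $k>0$ and an integer $n\ge0$. Let $y=y(k,s)$ and $t=(n+1)\beta y$. As $s\to0$,*

$$
C(t)=\frac{(-k)^n\tau_n+o(1)}{\sqrt{n+1}}\;e^{\beta y^2/2-yt}.\tag{5}
$$

**(D)** *Fix $0<k<1/\Lambda$ and a real $x$. Let $y=y(k,s)$ and $E=\mathrm iy+x/(\beta y)$. As $s\to0$,*

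$$
\rho(E)/\rho_P(E)\to\mathcal T(-ke^{-\mathrm ix}).\tag{6}
$$

Statements (C) and (D) have no exceptional set. According to (C), the function $C(t)$ oscillates at weak coupling, and its values at equally spaced times give the numbers $\tau_0,\tau_1,\tau_2,\dots$ one after another.

*All virial orders as sums over trees.* We first derive a version, for the trace, of the local-time formula of Brydges, van der Hofstad and König [10]. The use of Eulerian circuits for such formulas follows Ref. [11].

Let $\varepsilon_i=H_{ii}$, and let $V$ be the off-diagonal part of $H$. The Dyson series and the cyclicity of the trace give

$$
{\rm Tr}\,e^{\mathrm iHt}=\sum_ie^{\mathrm i\varepsilon_it}+\sum_{M\ge2}\frac tM\sum_{x_1,\dots,x_M}\prod_{l=1}^M\bigl(\mathrm iV_{x_lx_{l+1}}\bigr)\int_\Delta du\;e^{\mathrm i\sum_l u_l\varepsilon_{x_l}},
$$

where $x_{M+1}=x_1$. Here $\int_\Delta du$ denotes integration over positive variables with the measure $\delta(t-\sum u_l)\prod du_l$.

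Fix the set $X$ of visited sites and the numbers $m_{ij}$ of steps from $i$ to $j$. They satisfy the balance condition $\sum_jm_{ij}=\sum_jm_{ji}\equiv m_i$. In terms of the total time $\ell_i$ spent at $i$, the time integral is

$$
\int_\Delta d\ell\,\prod_{i\in X}\frac{\ell_i^{m_i-1}}{(m_i-1)!}\,e^{\mathrm i\varepsilon_i\ell_i}.
$$

By the BEST theorem on Eulerian circuits, the number of sequences $x_1,\dots,x_M$ with these $m_{ij}$ is

$$
M\,\frac{\prod_i(m_i-1)!}{\prod_{i\ne j}m_{ij}!}\sum_T\prod_{i\to j}m_{ij}.
$$

The sum runs over the spanning trees of $X$, with edges $i\to j$ oriented toward any fixed root. The factors $M$ and $(m_i-1)!$ cancel.

We impose the balance condition by setting $\psi_i=\sqrt{\ell_i}\,e^{\mathrm i\theta_i}$ and averaging over independent uniform phases, denoted by $\int d\theta$. After summation over the $m_{ij}$, the contribution of $X$ is

$$
t\sum_T\int_\Delta\frac{d\ell}{\prod_i\ell_i}\,e^{\mathrm i\sum\varepsilon_i\ell_i}\int d\theta\,\prod_{i\to j}\bigl(\mathrm iV_{ij}\bar\psi_i\psi_j\bigr)\exp\Bigl(\mathrm i\sum_{i\ne j}V_{ij}\bar\psi_i\psi_j\Bigr).
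$$

This expression is also correct for $|X|=1$.

The disorder average factorizes over pairs of sites. For one pair, put $\eta=V_{ij}\bar\psi_i\psi_j$, $\xi=\eta+\bar\eta$ and $J_{ij}=S(i-j)\ell_i\ell_j$. Then

$$
\langle e^{\mathrm i\xi}\rangle=e^{-\langle\xi^2\rangle/2},\qquad \langle\mathrm i\eta\,e^{\mathrm i\xi}\rangle=-\langle\eta\xi\rangle\,e^{-\langle\xi^2\rangle/2}.
$$

Here $\langle|\eta|^2\rangle=J_{ij}$, while $\langle\eta^2\rangle$ equals $0$ for $\beta=2$ and $J_{ij}e^{2\mathrm i(\theta_j-\theta_i)}$ for $\beta=1$. Using translation invariance, we obtain the term with $n+1$ interacting levels:

$$
C_n(t)=\frac{(-1)^n\,t}{n+1}\sum_{T\ni0}S(T)\int_\Delta d\ell\;\Phi_T\prod_{i\in T}\ell_i^{d_i-1}e^{-\ell_i^2/2\beta}.\tag{7}
$$

The sum runs over trees with $n$ edges rooted at $0$, and $d_i$ is the degree of $i$. The remaining factor is

$$
\Phi_T=e^{-\sum J_{ij}}\times
\begin{cases}
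\displaystyle\int d\theta\;e^{-\sum J_{ij}\cos(\theta_i-\theta_j)}\prod_{i\to j}\bigl(1+e^{\mathrm i(\theta_j-\theta_i)}\bigr),&\beta=1,\\[2mm]
1,&\beta=2,
\end{cases}
$$

where the sums run over all pairs $i<j$ of vertices of $T$. For $n=1$ this is $e^{-J}[I_0(J)-I_1(J)]$ or $e^{-J}$, and (7) reduces to the correction found in Ref. [1].

We need three properties of $\Phi_T$, where the $J_{ij}$ may now be complex:

$$
|\Phi_T|\le e^{\sum(|J_{ij}|-{\rm Re}\,J_{ij})};\qquad \Phi_T\ge1\ \text{ if all }J_{ij}\le0;\qquad \Phi_T\to1\ \text{ as }J\to0.\tag{8}
$$

They are evident for $\beta=2$. For $\beta=1$, the phase differences along the edges of a tree are independent. The product over edges is therefore a sum of $2^n$ *distinct* Fourier modes, one of which is constant. It follows that the phase integral is a subseries of the Taylor series of $\prod_{i\ne j}e^{-J_{ij}/2}$, and that this subseries contains the leading term $1$. This gives (8).

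For complex $s$, put

$$
\sigma=\sum_m|S(m)|,\qquad \frac1{\tilde\beta}=\frac1\beta-\sum_m\bigl(|S(m)|-{\rm Re}\,S(m)\bigr),
$$

and suppose that $1/\tilde\beta>0$. By (8) and $2\ell_i\ell_j\le\ell_i^2+\ell_j^2$, we may bound (7) by dropping $\Phi_T$ and replacing $\beta$ with $\tilde\beta$.

Next, label the non-root vertices and allow their positions to coincide. The sum over positions is at most $\sigma^n$. By Cayley's formula, the sum of $\prod\ell_i^{d_i-1}$ over labelled trees is $t^{n-1}$. Extending the remaining Gaussian integral to the whole hyperplane, we find

$$
|C_n(t)|\le\frac{\bigl(\sigma\sqrt{2\pi\tilde\beta}\;t\bigr)^n}{(n+1)!}\exp\left(-\frac{t^2}{2\tilde\beta(n+1)}\right).\tag{9}
$$

For $s>0$ we have $\tilde\beta=\beta$, and $\sigma$ is bounded uniformly in $N$. By dominated convergence the limit $C(t)$ exists and equals $\sum_nC_n(t)$, with trees on $\mathbb Z$.

Let $\Omega$ be the component containing $[0,\infty)$ of the open set of complex $s$ where $S$ is finite and $1/\tilde\beta>0$. By (9), the function $C(t;s)$ is holomorphic in $s\in\Omega$. It satisfies $|C(t;s)|\le e^{Kt}$ for $t\ge0$, with $K$ locally bounded in $\Omega$.

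*Intermediate times.* Let $s>0$, fix $n$, and let $t\to\infty$ with $st^2\to0$. Then $\Phi_T\to1$ uniformly, and the Gaussian factors in (7) confine each $\ell_i$ to $t/(n+1)+O(1)$. Since $\sum_i(d_i-1)=n-1$ for every tree, the dependence on the degrees disappears:

$$
C_n(t)=\frac{\tau_n+o(1)}{\sqrt{n+1}}\left(-\frac{\sqrt{2\pi\beta}\;s\,t}{n+1}\right)^{n}\exp\left(-\frac{t^2}{2\beta(n+1)}\right).\tag{10}
$$

At $t=(n+1)\beta y$ this is the right-hand side of (5). At the same value of $t$, the bound (9) with $\sigma\le sR$ gives

$$
|C_m(t)|\le\frac{[(n+1)Rk]^m}{(m+1)!}\exp\left(-\frac{\beta y^2}{2}\,\frac{(m-n)^2}{m+1}\right)e^{\beta y^2/2-yt}.
$$

For $m\ne n$ we have $(m-n)^2/(m+1)\ge1/(n+2)$. The sum of all these terms is therefore $o(e^{\beta y^2/2-yt})$, which proves (C).

*Decay rate and analyticity.* Fourier inversion shows that $\rho$ is analytic for $|{\rm Im}\,E|<\gamma$. Conversely, suppose that $\rho$ is analytic for $|{\rm Im}\,E|<h$. Then

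$$
G(z)=\int_0^\infty t\,e^{\mathrm izt}C(t)\,dt=-\int\frac{\rho(E)\,dE}{(z+E)^2}
$$

continues from the upper half-plane to ${\rm Im}\,z>-h$, by a local deformation of the $E$ contour.

To control $G$ at infinity, rotate $t$ and all the $\ell_i$ in (7) by an angle $\vartheta$. The estimate (9) then holds with $|t|$ in place of $t$ and with

$$
1/\tilde\beta=\beta^{-1}\cos2\vartheta-\sigma(1-\cos2\vartheta).
$$

Thus $C$ is holomorphic, and $|C(t)|\le e^{K|t|}$, in some sector $|\arg t|\le\vartheta_0$. Rotating the ray of integration continues $G$ to the half-planes ${\rm Im}(ze^{\pm\mathrm i\vartheta_0})>K$, where $|G|\le[{\rm Im}(ze^{\pm\mathrm i\vartheta_0})-K]^{-2}$.

Hence $G=O(|z|^{-2})$ as ${\rm Re}\,z\to\pm\infty$ in any horizontal strip. The contour in $2\pi tC(t)=\int_{{\rm Im}\,z=1}e^{-\mathrm izt}G(z)\,dz$ can now be moved to any line ${\rm Im}\,z=-h'$ with $h'<h$. This gives $\gamma\ge h$ and proves the first half of (A).

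*Summation over all orders.* The convergence of the Laplace transform of the series is decided by $\Lambda$. Write $W=\sqrt{2\pi\beta}\,e^{\beta y^2/2}$. We prove two estimates.

If $0<k<1/\Lambda$, there are $K$ and $q<1$ such that, for all sufficiently small complex $s\ne0$ and all $n$,

$$
\int_0^\infty e^{yt}\,|C_n(t;s)|\,dt\le KWq^n,\qquad y=y(k,|s|).\tag{11}
$$

If $k>1/\Lambda$, then for all sufficiently small $r>0$,

$$
\int_0^\infty e^{yt}\,C(t;-r)\,dt=\infty,\qquad y=y(k,r).\tag{12}
$$

For (11), put $s'=|s|/(1-a|s|R)$ and $1/\beta'=1/\beta-2s'R$. As before, we bound (7) by dropping $\Phi_T$ and replacing $S$ and $\beta$ with $s'\mathcal F$ and $\beta'$. The resulting weight is translation invariant, so the factor $t/(n+1)=\sum_i\ell_i/(n+1)$ may be replaced by $\ell_0$. The exponent of $\ell_i$ then becomes the number $p_i$ of children of $i$, and the Laplace transform factorizes:

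$$
\int_0^\infty e^{yt}|C_n|\,dt\le W'k'^{\,n}\sum_{T\ni0}\mathcal F(T)\prod_{i\in T}\mu_{p_i}.\tag{13}
$$

Here $W'=\sqrt{2\pi\beta'}\,e^{\beta'y^2/2}$ and $k'=s'\beta'yW'$. The vertex factor is $\mu_p=\langle\chi^p\,\mathbf 1_{\chi>0}\rangle$, where $\chi$ is Gaussian with mean $1$ and variance $1/(\beta'y^2)$. Since $|s|y^2\to0$, we have $W'/W\to1$ and $k'\to k$.

Each $\mu_p$ tends to $1$, but not uniformly in $p$, so vertices of high degree need a separate estimate. We have $\mu_0\le1$, and $\epsilon_p\equiv\mu_p-1\ge0$ for $p\ge1$ by Jensen's inequality. Set $\epsilon_0=0$. For fixed $x>0$,

$$
\delta(x)\equiv\sum_{p\ge1}\epsilon_p\frac{x^p}{p!}\le e^x\bigl(e^{x^2/2\beta'y^2}-1\bigr)+1-\mu_0\to0\qquad(s\to0).\tag{14}
$$

Choose $k<k_1<k_2<1/\Lambda$. Let $Y_M$ be the sum of $k_1^n\,\mathcal F(T)\prod_i(1+\epsilon_{p_i})$ over the trees $T\ni0$ with $n\le M$ edges. Expand the product, and call a vertex *marked* if it carries the factor $\epsilon_{p_i}$.

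The vertices that have no marked strict ancestor form a lattice tree containing $0$, which we call the core. Each marked vertex of the core carries an unordered set of $p\ge1$ distinct branches. Every branch consists of an edge and a marked tree with at most $M-1$ edges. If we allow different pieces to overlap, the branches at one marked vertex contribute at most

$$
\sum_{p\ge1}\epsilon_p\frac{(k_1RY_{M-1})^p}{p!}=\delta(k_1RY_{M-1})\equiv\delta_M .
$$

Summing over the core and its marked vertices gives

$$
Y_M\le(1+\delta_M)\,\mathcal T\bigl(k_1(1+\delta_M)\bigr).
$$

Let $Y=2\mathcal T(k_2)$. For small $|s|$, Eq. (14) gives $\delta(k_1RY)\le\min(1,\,k_2/k_1-1)$. Induction from $Y_0=1$ then shows that $Y_M\le Y$ for all $M$. The right-hand side of (13) is thus at most $W'Y(k'/k_1)^n$, which proves (11).

At $s=-r$ we have $-S\ge r\mathcal F$ and $\Phi_T\ge1$, so all terms of (7) are nonnegative. The same factorization, now with $s'=r$ and $\beta'=\beta$, gives a lower bound. Since $\mu_p\ge\mu_0$, the integral in (12) is at least $W\mu_0\,\mathcal T(k\mu_0)$. It is infinite once $k\mu_0>1/\Lambda$, which proves (12).

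For small $s>0$, the estimate (11) makes $\rho$ analytic in the strip $|{\rm Im}\,E|<y(k,s)$, and so $\gamma\ge y(k,s)$. Letting $k\uparrow1/\Lambda$ proves the first half of (B).

For the energy $E$ in (D) we may now write

$$
2\pi\rho(E)=\sum_n\int_0^\infty e^{yt-\mathrm ixt/\beta y}\,C_n(t)\,dt+O(1),
$$

where the error comes from negative times. Insert (7) and shift each $\ell_i$ by $\beta y$. Since $|\Phi_T|\le1$ and $S\le s\mathcal F$, dominated convergence shows that the $n$th term, divided by $W$, tends to $\tau_n(-k)^ne^{-\mathrm i(n+1)x}$. By (11) we can sum these limits over $n$. Finally, $2\pi\rho_P(E)/W\to e^{-\mathrm ix}$, and (D) follows.

*Upper bound on the decay rate.* At physical coupling the virial series alternates. Its sum could in principle be much smaller than the sum of the absolute values. We exclude this by carrying the estimate (12) from negative to positive $s$. The tool is subharmonicity in the parameter, an idea that goes back to Hartogs.

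The functions

$$
v_j(s)=\frac1j\log\int_j^{j+1}|C(t;s)|\,dt
$$

are subharmonic in $\Omega$, because the integral is the norm of a holomorphic function with values in $L^1$. They are locally uniformly bounded above. Let $v=\limsup_jv_j$, and let $v^*$ be its upper semicontinuous regularization. By the Brelot–Cartan theorem [12], $v^*$ is subharmonic or identically $-\infty$, and $v=v^*$ outside a set of zero capacity.

By definition, $\gamma(s)\le-v(s)$ for $s>0$. For small $|s|$ and $r$, Eqs. (11) and (12) give

$$
v^*(s)\le-y(k,|s|)\quad\text{if }k<1/\Lambda,\qquad\quad v^*(-r)\ge-y(k,r)\quad\text{if }k>1/\Lambda.\tag{15}
$$

The first bound passes from $v$ to $v^*$ because its right-hand side is continuous. The second shows that $v^*\not\equiv-\infty$. Since $\Omega$ is connected, $v$ is finite outside a set of zero capacity. This completes the proof of (A).

Now put $y_r=y(1/\Lambda,r)$. On the annulus $\frac14<|\zeta|<4$, consider the subharmonic function

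$$
f_r(\zeta)=\beta y_r\,\bigl[v^*(r\zeta)+y_r\bigr]-\log|\zeta|.
$$

Apply (3) and (15), use $y(k,r|\zeta|)=y(k/|\zeta|,r)$, and let $k$ approach $1/\Lambda$ from either side. We obtain

$$
\limsup_{r\to0}\,\sup_\zeta f_r(\zeta)\le0,\qquad \liminf_{r\to0}f_r(-1)\ge0.
$$

Thus $\sup f_r\to0$, and $h_r=\sup f_r-f_r$ is a nonnegative superharmonic function with $h_r(-1)\to0$.

Every nonnegative superharmonic function $h$ on this annulus satisfies

$$
\int_{1/2}^1h(x)\,dx\le K\,h(-1)\tag{16}
$$

with an absolute constant $K$. By the Riesz decomposition, it suffices to check this for nonnegative harmonic functions and for the Green functions $g(\cdot,w)$. The first case is Harnack's inequality. In the second, $\int_{1/2}^1g(x,w)\,dx$ is bounded in $w$, so it is at most $Kg(-1,w)$ on a compact neighbourhood of the segment. Outside that neighbourhood it is harmonic in $w$ and vanishes on the boundary of the annulus. The maximum principle extends the inequality to all $w$.

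It follows from (16) that $f_r\to0$ in $L^1(\frac12,1)$. For almost every $x\in(\frac12,1)$ we have $\gamma(rx)\le-v^*(rx)$. By (3), $\beta y_r(y_r-y_{rx})\to\log x$ uniformly on this interval. Therefore

$$
\beta y_r\,\bigl[\gamma(rx)-y_{rx}\bigr]\le|f_r(x)|+o(1).
$$

Let $r$ run through the numbers $2^{-j}$. Put into $\mathcal E$ the points $rx$ at which $|f_r(x)|>\|f_r\|_{L^1}^{1/2}$, and the positive points where $v\ne v^*$. By Markov's inequality, $|\mathcal E\cap(0,r)|=o(r)$. Outside $\mathcal E$ we have $\gamma(s)\le y_s+o(1/y_s)$, and hence $\limsup\Lambda\kappa(\gamma,s)\le1$. This completes the proof of (B).

*Critical power-law banded matrices.* For most profiles $\Lambda$ is not known in closed form. For $\alpha=1$ the trees can be counted exactly, even on a finite ring.

**(E)** *Give the edge $\{i,j\}$ on a ring of $N\ge1$ sites the weight $1/\sin^2\frac{\pi(i-j)}N$. The total weight of the trees with $n$ edges that contain a given site is*

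$$
Q_n(N)=\frac{n!}{(2n+1)!!}\prod_{j=1}^n(N^2-j^2).\tag{17}
$$

We first show that $Q_n$ is given by a single polynomial in $N^2$ for *all* $N\ge1$. The method is that of iterated residues, familiar from Verlinde sums [13].

Let $\mathcal A_p$ be the linear span of expressions

$$
P\prod_{\{i,j\}\in\Gamma}\frac1{\sin^2(u_i-u_j)},
$$

where $\Gamma$ is a connected loopless multigraph on $\{0,\dots,p\}$, and $P$ is a polynomial in $N^2$ and in the functions $\cot(u_i-u_j)$. Let $u_0,\dots,u_{p-1}$ be distinct points of the lattice $\frac\pi N\mathbb Z$ modulo $\pi$. We claim that the sum of $f\in\mathcal A_p$ over all remaining lattice values of $u_p$ is given by an element of $\mathcal A_{p-1}$, the same for every $N$.

Indeed, $f\cdot N\cot(Nu_p)$ has period $\pi$ in $u_p$. It tends to zero as ${\rm Im}\,u_p\to\pm\infty$, because at least one edge of $\Gamma$ meets the vertex $p$. Its residues in a period therefore add up to zero:

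$$
\sum_{u_p\notin\{u_0,\dots,u_{p-1}\}}f=-\sum_{j<p}\ \operatorname*{Res}_{w=0}\;f\big|_{u_p=u_j+w}\;N\cot(Nw).
$$

Expand each factor of the $j$th term in powers of $w$:

- The coefficients of $N\cot(Nw)$ are polynomials in $N^2$.
- The factors $\cot w$ and $\sin^{-2}w$ have numerical coefficients.
- For $i\ne j$, the coefficients of $\cot(u_j+w-u_i)$ are polynomials in $\cot(u_j-u_i)$. Those of $\sin^{-2}(u_j+w-u_i)$ are such polynomials times $\sin^{-2}(u_j-u_i)$.

The residue therefore has the required form, and its graph is obtained from $\Gamma$ by merging $p$ with $j$ and deleting loops. This graph is connected, which proves the claim.

Now $n!\,Q_n(N)$ is the sum of an element of $\mathcal A_n$ over distinct nonzero $u_1,\dots,u_n$, with $u_0=0$. Applying the claim $n$ times gives a polynomial in $N^2$. Each step remains a valid identity when the sums are empty, so this polynomial represents $Q_n(N)$ for $N\le n$ as well.

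Since $\sum_{m=1}^{N-1}\sin^{-2}(\pi m/N)=O(N^2)$, its degree in $N^2$ is at most $n$. It vanishes at $N=1,\dots,n$, where the ring has too few sites to hold the tree. Hence it is a constant multiple of $\prod_{j=1}^n(N^2-j^2)$.

To find the constant, take $N=n+1$, when the trees span the ring. The weighted Laplacian is circulant. By Parseval's identity, its nonzero eigenvalues are [14]

$$
2\sum_{m=1}^{N-1}\frac{\sin^2(\pi lm/N)}{\sin^2(\pi m/N)}=2l(N-l),\qquad l=1,\dots,n .
$$

The matrix-tree theorem gives $Q_n(n+1)=2^n(n!)^2/(n+1)$. On the other hand, $\prod_{j=1}^n\bigl((n+1)^2-j^2\bigr)=(2n+1)!/(n+1)$. The ratio is $n!/(2n+1)!!$, which proves (17).

Multiply (17) by $(\pi^2/2N^2)^n$ and let $N\to\infty$. By dominated convergence, the profile $\mathcal F(m)=1/(2m^2)$ has

$$
\tau_n=\frac{n!}{(2n+1)!!}\left(\frac{\pi^2}2\right)^n\sim\frac12\sqrt{\frac\pi n}\left(\frac{\pi^2}4\right)^n,\qquad \Lambda=\frac{\pi^2}4 .\tag{18}
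$$

The value $\tau_1=\pi^2/6$ is the real-space sum of Ref. [1]. The next two are $\pi^4/30$ and $\pi^6/140$. Counted up to translation, the trees have total weight of order $n^{-3/2}\Lambda^n$, in place of the mean-field $n^{-5/2}\Lambda^n$.

Equations (10) and (18) give the leading term of every virial order of the critical PLBRM for $1\ll t\ll1/b$, in both symmetry classes. The series $\mathcal T$ is elementary, and (D) becomes

$$
\frac{\rho(E)}{\rho_P(E)}\to\frac{\operatorname{arsinh}u}{u\sqrt{1+u^2}},\qquad u^2=\frac{\pi^2}4\,ke^{-\mathrm ix},\quad|u|<1.\tag{19}
$$

For $\beta=2$, the law (4) reads

$$
\pi^{5/2}\,b^2\,\gamma\,e^{\gamma^2}\to1\tag{20}
$$

as $b\to0$ outside a set of density zero. Without any exceptional set, the lower limit of the left-hand side is at least $1$.

*Comparison with the Moshe–Neuberger–Shapiro model.* The limiting DOS of the unitary MNS model is the density of a trapped Fermi gas [3]:

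$$
\rho_{\rm MNS}(E)=\frac1{2\pi^2b}\int_{-\infty}^\infty\frac{dp}{1+\lambda^{-1}e^{p^2+E^2}},\qquad\lambda=e^{2\pi b}-1 .
$$

To first order in $b$, its Fourier transform reproduces the MNS correction of Ref. [1]. The nearest singularities are inverse square roots at $E^2=\log\lambda\pm\mathrm i\pi$. Their distance $h_{\rm MNS}$ from the real axis satisfies

$$
h_{\rm MNS}^2=\tfrac12\Bigl(\sqrt{\log^2\lambda+\pi^2}-\log\lambda\Bigr)=\log\frac1{2\pi b}+o(1).
$$

Comparing with (20), we find

$$
\liminf_{b\to0}\frac{\gamma_{\rm PLBRM}}{h_{\rm MNS}}=\sqrt2 ,
$$

and the ratio converges to $\sqrt2$ outside a set of density zero. The function $C_{\rm MNS}(t)$ cannot decay at a rate exceeding $h_{\rm MNS}$. Therefore, for every sufficiently small $b$, the ratio $C_{\rm PLBRM}(t)/C_{\rm MNS}(t)$ tends to zero exponentially along a sequence of times $t\to\infty$. The long-time agreement of the two-level terms does not extend to the full functions.

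The two models do share one feature. The scaling function (19) has an inverse square root singularity at $u^2=-1$, which is the type found in the Fermi gas. We have not determined the type of the singularity of the PLBRM density at fixed $b$. Nor have we shown that the exceptional sets in (A) and (B) are empty, although we expect that they are.
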